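# Sketching Maximum Agreement Subtrees

Claude

*Autonomous unpublished manuscript*

## Abstract

One misplaced taxon can drive the Robinson-Foulds distance to its maximum. The leaf-removal distance, which counts the taxa outside a maximum agreement subtree, does not have this weakness. We show that, for binary trees on a common set of $n$ taxa, it can be approximated from very short summaries. For every fixed $\varepsilon>0$, each tree is reduced separately, in near-linear time and with shared random bits, to a sketch of polylogarithmic size. Two sketches yield, in polylogarithmic time and with high probability, an estimate within a factor $1\pm\varepsilon$ of the distance. More generally, sketches of size polynomial in $k\log n$ estimate the number of taxa outside a maximum agreement subtree of any $k$ trees. The method also gives a near-linear-time approximation scheme for this number on arbitrarily many binary trees. The exponents in these bounds depend on $\varepsilon$. For trees of unbounded degree and $\varepsilon<1/5$, we show that sketches need $\Omega(\sqrt n)$ bits.

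## 1 Introduction

A phylogenetic analysis often ends with thousands of trees, which must then be compared with one another. [Pattengale et al. (2007)] showed that a Robinson-Foulds (RF) comparison need not read the trees at all. They replace each tree, once, by a short random vector, and estimate every distance within $1\pm\varepsilon$ from these vectors. The RF distance is fragile, however. Moving one taxon from one end of a caterpillar to the other destroys every nontrivial bipartition, so a few "rogue" taxa can conceal any amount of agreement.

The classical remedy is to delete as few taxa as possible so that the trees become identical. What remains is a *maximum agreement subtree* [Finden and Gordon (1985)], and the number of deletions is the *leaf-removal distance* [Chauve et al. (2017)]. For rooted binary trees on $n$ taxa, it can be computed in $O(n\log n)$ time for two trees [Cole et al. (2000)] and in $O(kn^3)$ time for $k$ trees [Farach et al. (1995)]. A 3-approximation takes linear time [Berry et al. (2009)]. All of these algorithms read the trees anew for each comparison.

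The embedding technique used for RF cannot remove this cost. Write a permutation along a caterpillar, between two long fixed ends. The leaf-removal distance then becomes the Ulam distance, whose embeddings into $\ell_1$ or squared $\ell_2$ have distortion $\Omega(\log n/\log\log n)$ [Andoni and Krauthgamer (2010)].

In this paper we give a sketching scheme for the leaf-removal distance of binary trees by a different route. For each $\varepsilon$ there is a constant $c$ such that sketches of $(k\log n)^c$ bits, computed one tree at a time, estimate the distance of any $k$ trees within $1\pm\varepsilon$. The error is multiplicative, whether the trees disagree on one taxon or on most of them. All pairwise distances among $m$ binary trees can thus be estimated in time $O((mn+m^2)(\log n)^c\log m)$. To our knowledge, no polylogarithmic sketch was known for this distance on binary trees, even for two trees and a constant factor.

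The closest earlier work concerns sequences. The Ulam distance embeds into $\ell_1$ with distortion $O(\log n)$ [Charikar and Krauthgamer (2006)] and has constant-factor sketches of polylogarithmic size [Andoni et al. (2009)]. [Saks and Seshadhri (2017)] estimate the length of a longest increasing subsequence within $\varepsilon n$ by polylogarithmically many adaptive queries. We borrow their central idea, which is to divide the problem at an element with few conflicts and to search among alternatives only when that fails.

Two new difficulties arise here. First, whether two taxa conflict in a tree depends on which other taxa are kept. We control the cost of wrong divisions with a structural lemma and a potential function that work for any number of trees. Second, a sketch must be written before the other trees are known. We attach to each taxon a small subtree that answers every query the algorithm might make on its behalf, and show that deleting a taxon changes few of these subtrees.

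Section 2 fixes terminology. Section 3 develops an estimator that examines the trees only by sampling. Section 4 turns it into a sketch, and Section 5 treats trees of unbounded degree.

## 2 Terminology and Definitions

Until Section 5, all trees are unrooted and binary, with leaves labeled by the same set $X$ of $n\ge4$ taxa. For $W\subseteq X$, the *restriction* $T|W$ is the subtree spanned by $W$, with vertices of degree 2 suppressed. Given trees $T_1,\dots,T_k$ with $k\ge2$, we say that $W$ *agrees* if all restrictions $T_i|W$ are equal. Any three taxa agree, as does any subset of an agreeing set.

**Definition 1.** *The leaf-removal distance is*
$$LR(T_1,\dots,T_k)=n-\max\{|W|: W\text{ agrees}\}.$$
*For distinct taxa $a,b$, the anchored distance $d_{ab}$ is defined in the same way, with $W$ required to contain $a$ and $b$.*

We estimate anchored distances first. They also cover rooted trees: attach two new taxa $a,b$ as a cherry above the root.

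A *piece* of a tree is the set of taxa in one component after at most two edges are deleted. If the tree is rooted at a taxon $z$, the pieces containing $z$ are exactly the complements of unions of at most two disjoint clades. Here a *clade* is the set of taxa below an edge.

**Lemma 1.** *Fix a tree and a taxon $z$.*

*(a) For any $F\subseteq X$, at most four taxa $y$ admit a piece $Z\ni z$ with $Z\cap F=\{y\}$.*

*(b) If each piece in a nonempty family contains $z$ and at most $w$ taxa of a set $S$, then their union is a piece with at most $20w$ taxa of $S$.*

*Proof.* (a) If $z\in F$, only $y=z$ qualifies. Otherwise, each subtree that hangs from the $z$–$y$ path and meets $F$ requires its own deleted edge. So $y$ has depth at most 2 in the rooted binary tree induced on $F$ by rooting at $z$. There are at most four such leaves.

(b) Consider two unions $c_1\cup c_2$ and $c_3\cup c_4$, each of disjoint clades. Two clades that meet are nested. If one clade meets both clades of the other union, it contains both, and its partner meets neither. Hence at most two of the four pairwise intersections are nonempty, and each of these is a clade. Taking complements shows that the union of the family is a piece.

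Suppose this union contains more than $20w$ taxa of $S$. Assign to each of them a piece of the family containing it, and draw five of them independently. With positive probability, none lies in the piece assigned to another. This contradicts (a). □

## 3 Theoretical Basis for the Estimator

Fix trees $T_1,\dots,T_k$ and anchors $a,b$, and write $d=d_{ab}$.

### 3.1 Cells and Pivots

A *cell* $C=(A_1,\dots,A_k;e)$ consists of one set of taxa per tree and an *end* taxon $e$. Its *members* are the taxa of $Y=\bigcap_iA_i$, and its *size* is $|Y|$. A set $W\subseteq Y$ is *feasible* if $W\cup\{a,e\}$ agrees. Let $\operatorname{val}(C)$ be the largest size of a feasible set. The initial cell $C_0$ has $e=b$ and $A_i=Y_0=X\setminus\{a,b\}$, so that $d=|Y_0|-\operatorname{val}(C_0)$.

To *split* $C$ at a *pivot* $p\in Y$, classify each $y\in A_i\setminus\{p\}$ according to whether the quartet $T_i|\{a,e,p,y\}$ pairs it with $a$, with $e$, or with $p$. This defines three children $C_a,C_e,C_p$, with ends $e,e,p$ respectively. A member that two trees classify differently is *lost*. Every cell we consider arises from $C_0$ by splits, and its *depth* is the number of splits leading to it.

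**Lemma 2.** *(a) Each nonempty $A_i$ is a piece of $T_i$. If neither of two cells descends from the other, the corresponding components of $T_i$ are disjoint.*

*(b) A set $W\subseteq Y$ containing $p$ is feasible if and only if the split at $p$ loses none of its taxa and its part in each child is feasible there.*

*Proof.* By induction, $A_i$ consists of the taxa hanging from a segment of the $a$–$e$ path of $T_i$. A split removes $p$ and the vertex from which $p$ hangs, leaving three disjoint components of the same form. This proves (a). The tree $T_i|(W\cup\{a,e\})$ is obtained by gluing the three restricted trees at that vertex, which proves (b). □

Consequently, after any sequence of splits, the pivots together with one feasible set from each unsplit cell form a feasible set.

Call two members *equivalent* if, in every tree, they hang from the same vertex of the $a$–$e$ path. Let $\|C\|$ be $|Y|$ plus the size of the largest class, so that $|Y|\le\|C\|\le2|Y|$. Given $0<\xi\le1/6$, call a pivot *balanced* if each child $C'$ has $\|C'\|\le(1-\xi)\|C\|$.

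**Lemma 3.** *Every child satisfies $\|C'\|\le\|C\|$, and at most $6\xi|Y|$ pivots are unbalanced.*

*Proof.* The classes of $C_a$ and $C_e$ are subsets of classes of $C$. The members of $C_p$ lie in the class of $p$. The first claim follows.

Put $t=2\xi|Y|\ge\xi\|C\|$, and order $Y$ along the $a$–$e$ path of $T_1$, breaking ties arbitrarily. Members of $C_a$ precede $p$, and members of $C_e$ follow it. So, for all but $2t$ pivots, both children have size at most $|Y|-t$. The same holds for $C_p$ unless the class $Q$ of $p$ has more than $|Y|-t$ members. There is at most one such class.

For this class, root $T_1$ at $a$. The vertices with more than $|Q|-t\ge|Q|/2$ taxa of $Q$ below them form a path. All but $t$ taxa of $Q$ lie below its last vertex. If $p$ is one of them, every subtree hanging from the $a$–$p$ path has at most $|Q|-t$ taxa of $Q$. Then $\|C_p\|\le\|C\|-t$. □

### 3.2 The Cost of a Wrong Pivot

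Let $S$ be feasible in $C$, and let $x\in Y$. Let $V(S,x)$ be the least number of taxa that must be removed from $S$ before $x$ can be added feasibly. The *conflict rate* $\kappa(x)$ is the fraction of pairs $(y,y')\in Y^2$ for which $\{x,y,y'\}$ is infeasible.

The next lemma bounds $V$ by the conflict rate, which can be sampled. It also shows that a small value of $V$ responds only to deletions near $x$.

**Lemma 4.** *Let $x\in Y\setminus S$.*

*(a) $V(S,x)^2\le\kappa(x)|Y|^2$.*

*(b) Let $\tau>0$, and let $\Delta\subseteq S$ have $|\Delta|\le\tau/2$. Some piece $Z_x\ni x$ of $T_1$ satisfies $|Z_x\cap S|\le5\tau$ and*
$$\min\{V(S,x),\tau\}-\min\{V(S\setminus\Delta,x),\tau\}\le|Z_x\cap\Delta|.$$

*Proof.* Let $U$ be the common tree on $W=S\cup\{a,e\}$. Each $T_i$ attaches $x$ to an edge of $U$. Mark the midpoints of these edges and remove the smallest subtree containing all marks. The remaining components partition $W$ into at least two *groups*. In every $T_i$, each group is cut off by an edge from $x$ and from the other groups.

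We claim that, for $W'\subseteq W$, the set $W'\cup\{x\}$ agrees exactly when $W'$ meets at most two groups. On the union of two groups, every tree attaches $x$ to the edge between them. Conversely, take taxa from three different groups. Their median lies in the removed subtree and is not a mark, so two marks lie in different branches at the median. The corresponding trees pair $x$ with different ones of the three taxa. This proves the claim.

Give a group weight $\infty$ if it contains $a$ or $e$, and weight equal to its size otherwise. Then $V=V(S,x)$ is the sum of all weights except the two largest. The same formula, with reduced weights, holds for subsets of $S$.

(a) If $a$ and $e$ lie in different groups, $V$ taxa $y$ make $\{x,y\}$ infeasible, so $\kappa(x)\ge V/|Y|\ge V^2/|Y|^2$. If they share a group, then $\{x,y,y'\}$ is infeasible whenever $y,y'$ come from two different other groups. There are at least $V$ choices of $y$, and at least $V$ choices of $y'$ for each.

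(b) Removing one taxon lowers $V$ by at most 1. If $V\ge2\tau$, the left side is therefore zero, and we take $Z_x=\{x\}$.

Otherwise, call a group *large* if its weight exceeds $3\tau$. There are one or two large groups, and the other groups have total size at most $5\tau$. Removing the taxa of $\Delta$ that lie in large groups leaves those groups heavier than $2\tau$, and so leaves $V$ unchanged. Delete from $T_1$ the edges that cut off the large groups, and let $Z_x$ be the piece containing $x$. It meets $S$ exactly in the other groups, which gives both inequalities. □

### 3.3 A Reference Process

We now analyze a process that receives occasional advice from an optimal solution. Fix $0<\mu\le1/20$ and put
$$\xi=\frac{\mu}{24},\qquad\theta=\frac{\xi}{16},\qquad r=\Big\lceil\frac2\xi\ln\frac{50}{\eta^2}\Big\rceil,\qquad\Gamma=\frac{48(r+1)}{\eta^2}.$$
Here $\eta>0$ is chosen so that
$$1602\,\eta\le\mu\theta,\qquad\frac{16\eta}{\xi}\Big(1+\frac{2(r+1)}{\theta}\Big)\le\mu. \tag{1}$$
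A sufficiently small absolute constant times $\mu^5$ will do.

Each cell carries a feasible set $S$, beginning with a maximum feasible set $S_0$ in $C_0$. A nonempty cell is processed as follows.

1. If $|S|<\mu|Y|$, *abandon* the cell. All its members are lost.
2. If $|Y|<(\mu/k)\,|\bigcup_iA_i|$, the cell may be *discarded*, in which case all its members are lost.
3. If the cell remains, draw $x$ uniformly from $Y$, and either *accept* or *reject*. Acceptance is allowed only if $\kappa(x)\le\eta^2$, and rejection only if $\kappa(x)\ge\eta^2/4$. On acceptance put $p=x$. On rejection draw $p$ uniformly from $S$.
4. Remove from $S$ a set $\Delta$ of $V(S,p)$ taxa so that $p$ can be added. Split at $p$, and pass the rest of $S\setminus\{p\}$ to the children.

The choices left open in steps 2 and 3 may follow any randomized rule. A taxon *exits* when it is lost or becomes a pivot. It is *good* if it becomes a pivot while in $S$, and *bad* otherwise. Let $D$ be the number of bad taxa, and let $R$ be the total size of the rejected cells.

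Given that a split occurs, each member is the pivot with probability at most $2/(\mu|Y|)$. By Lemma 3, the pivot is balanced with probability at least $1/2$. So, for any member $z$ of a cell $C$,
$$\mathbb E[\text{size of the cell of }z,\ j\text{ levels below }C]\le2(1-\xi/2)^j|Y|, \tag{2}$$
where the size is zero once $z$ has exited. For $j=r$ the bound is at most $\gamma^2|Y|$, where $\gamma=\eta/5$.

Call a cell *porous* if some piece $Z$ of $T_1$ has $|Z\cap Y|\ge\theta|Y|$ and $|Z\cap S|\le400\eta|Y|$. Let $\Pi$ be the total size of the porous cells.

**Lemma 5.** *$\mathbb ER\le24(r+1)\eta^{-2}\,\mathbb ED$ and $\mathbb E\Pi\le2(r+1)\theta^{-1}\,\mathbb ED$.*

*Proof.* Given $(C,S)$, let $\lambda(C)$ be the expected number of bad taxa that exit in $C$ or at most $r$ levels below it. Each bad taxon is counted by at most $r+1$ cells, so
$$\mathbb E\sum_C\lambda(C)\le(r+1)\,\mathbb ED. \tag{3}$$

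By Lemma 2, a set $\{x,y,y'\}\subseteq Y$ is feasible unless one of its taxa is lost within $r$ levels or two of them share a cell $r$ levels below $C$. Averaging over $y,y'$ and using (2) gives
$$\kappa(x)\le\Pr[x\text{ is lost within }r\text{ levels}]+2\lambda(C)/|Y|+3\gamma^2.$$
Suppose $t$ members have $\kappa(x)\ge\eta^2/4$. Summing over them gives $t\eta^2/8\le3\lambda(C)$. The cell is rejected with probability at most $t/|Y|$, so its expected contribution to $R$ is at most $24\lambda(C)/\eta^2$. The first bound follows from (3).

Now let $Z$ witness that $C$ is porous. Consider the cells $r$ levels below $C$ that are not abandoned, and count their members in $Z$.

- Cells of size greater than $\gamma|Y|$ contribute at most $\gamma|Y|$ in expectation, by (2) and Markov's inequality.
- If a cell has members both inside and outside $Z$, its component of $T_1$ contains one of the two edges defining $Z$. By Lemma 2(a), there are at most two such cells. Those of size at most $\gamma|Y|$ contribute at most $2\gamma|Y|$.
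- Cells whose members all lie in $Z$ contribute at most $|Z\cap S|/\mu$, because they are not abandoned.

Every other taxon of $(Z\cap Y)\setminus S$ is bad and exits at most $r$ levels below $C$. By (1),
$$\lambda(C)\ge(\theta-400\eta-3\gamma-400\eta/\mu)|Y|\ge\theta|Y|/2.$$
The second bound follows from (3). □

A single accepted pivot may cost $\eta|Y|$ taxa, and a taxon may pass through a logarithmic number of cells. The following theorem shows that the total cost is nevertheless a small fraction of $d$.

**Theorem 1.** *The reference process satisfies $\mathbb ED\le(1+5\mu)d$ and $\mathbb ER\le\Gamma d$.*

*Proof.* Let $H$ be the sum of $|\Delta|$ over all splits. Abandoned cells contain at most $\mu D$ taxa of their sets $S$ in total. A discarded cell has $|Y|\le(2\mu/k)\sum_i|A_i\setminus Y|$. The taxa of $A_i\setminus Y$ were lost earlier, and for each $i$ these sets are disjoint over discarded cells. So discarded cells have total size at most $2\mu D$. Hence
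$$D\le d+H+3\mu D. \tag{4}$$

To bound $H$, give each member $x$ of a current cell the potential
$$\psi(x)=\min\{V(S,x)/\|C\|,\ 2\eta\}.$$
On exit, its potential becomes $2\eta$ if it is bad and 0 if it is good. The total potential starts nonnegative and ends at $2\eta D$. Abandoning or discarding a cell does not decrease it.

Consider a split of $(C,S)$, and write $V(x)=V(S,x)$. The set $\Delta$ is empty on rejection. On acceptance, Lemma 4(a) gives $|\Delta|\le\eta|Y|$. Thus, conditioned on a split,
$$\mathbb E|\Delta|\le\frac1{|Y|}\sum_{x:\,V(x)\le\eta|Y|}V(x). \tag{5}$$

Members of $S$ have potential zero, which cannot decrease. Let $x\in Y\setminus S$. If $x$ passes to a child carrying $S'$, then $V(S',x)$, computed in the child, is at least $V(S\setminus\Delta,x)$, computed in $C$. Indeed, by Lemma 2(b), any removal that admits $x$ in the child also admits it in $C$.

Put $w=(1-\xi)\|C\|$ if the pivot is balanced, and $w=\|C\|$ otherwise. Whether or not $x$ exits, its new potential is at least $\min\{V(S\setminus\Delta,x),2\eta w\}/w$. Apply Lemma 4(b) with $\tau=2\eta\|C\|$. Its inequality remains true when the truncation level is lowered to $2\eta w$. Since $w\ge|Y|/2$, the potential of $x$ increases by at least
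$$\frac{\xi V(x)}{\|C\|}\,\mathbf 1[\text{pivot balanced}]\,\mathbf 1[V(x)\le\eta|Y|]\;-\;\frac{2|Z_x\cap\Delta|}{|Y|}.$$

By (5), the first terms sum in expectation to at least $(\xi/4)\,\mathbb E|\Delta|$. For the second terms, fix $y\in\Delta$. By Lemma 1(b), the pieces $Z_x$ containing $y$, if there are any, have as their union a piece with at most $100\tau\le400\eta|Y|$ taxa of $S$. This union contains each of the corresponding $x$. If $C$ is not porous, there are thus fewer than $\theta|Y|$ such $x$, and the second terms sum to at most $2\theta|\Delta|=(\xi/8)|\Delta|$. If $C$ is porous, they sum to at most $2|\Delta|\le2\eta|Y|$.

Adding over the whole process gives
$$2\eta\,\mathbb ED\ge\frac\xi8\,\mathbb EH-2\eta\,\mathbb E\Pi.$$
By Lemma 5 and (1), $\mathbb EH\le\mu\,\mathbb ED$. Now (4) gives $\mathbb ED\le d/(1-4\mu)\le(1+5\mu)d$, and Lemma 5 gives the bound on $\mathbb ER$. □

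### 3.4 The Algorithm

The algorithm replaces advice by search: at a rejected cell, it tries many pivots and keeps the best. By Theorem 1, it can afford to stop after a constant number of nested searches.

Cells are sampled by min-wise hashing [Broder (1997)]. A *probe* takes a fresh random order of $X$ and finds the first taxon of each $A_i$. It is a *hit* if these $k$ taxa coincide. A hit has probability $|Y|/|\bigcup_iA_i|$ and yields a uniform member of the cell.

Put $L=\lceil\Gamma/\mu\rceil$ and $\zeta=\mu/(\Gamma L)$. Let $h$ be the least integer with $2n^2(1-\xi/2)^h\le\mu$. The sample size $s$ is chosen below. For a member $z$ of $C$ and a *budget* $\ell$, we define two procedures with values in $[0,1]$.

**Follow**$(C,p,z,\ell)$ splits $C$ at $p$. It returns 1 if $z=p$, returns 0 if $z$ is lost, and otherwise returns Credit$(C',z,\ell)$ for the child $C'$ containing $z$.

**Credit**$(C,z,\ell)$ proceeds as follows.

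1. If $C$ has depth $h$, return 0. Otherwise make $\lceil10sk/\mu\rceil$ probes. If fewer than $4s+1$ are hits, *discard* and return 0. Otherwise read the first $4s+1$ hits as a taxon $x$, $s$ *test pairs*, $s$ *candidates* and $s$ *witnesses*.
2. If $\{x,y,y'\}$ is infeasible for at most a fraction $\eta^2/2$ of the test pairs $(y,y')$, *accept* and return Follow$(C,x,z,\ell)$.
3. Otherwise *reject*. If $\ell=0$, return 0. If $\ell>0$, return
$$\max_{\text{candidates }p}\ \frac1s\sum_{\text{witnesses }y}\mathrm{Follow}(C,p,y,\ell-1).$$

Given a set $S\subseteq Y$ with $|S|\ge\mu|Y|$, we call each of the following events a *fault* at the cell:

- a discard, acceptance or rejection that the reference process would forbid;
- the absence of any candidate in $S$;
- an average in step 3 that differs by more than $\zeta$ from its expectation given $p$.

For fixed $p$, each average has independent terms in $[0,1]$. By the Chernoff–Hoeffding bounds, we can choose $s=\mathrm{poly}(1/\mu)\log n$ so that a fault has probability at most $\varphi=\zeta/n^2$.

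An execution of Credit$(C_0,z,L)$ makes at most $q=h\lceil10sk/\mu\rceil(s^2+1)^L$ probes. Draw independent orders $\sigma_{\ell,t}$ for $0\le\ell\le L$ and $1\le t\le q$. The $t$-th probe of an execution, if made with budget $\ell$, uses $\sigma_{\ell,t}$. Using the same orders for every $z$, define
$$\hat d=\sum_{z\in Y_0}\bigl(1-\mathrm{Credit}(C_0,z,L)\bigr).$$

**Theorem 2.** *If $d\ge1$, then $\mathbb E|\hat d-d|\le17\mu d$.*

*Proof.* Let $G_\ell(C)=\sum_{z\in Y}\mathbb E\,\mathrm{Credit}(C,z,\ell)$. The average for candidate $p$ in step 3 has expectation $\bigl(1+\sum_{C'}G_{\ell-1}(C')\bigr)/|Y|$, where $C'$ ranges over the children at $p$.

*Overestimation.* Run the reference process with the decisions of steps 1–3, correcting any that are forbidden. On rejection, use the first candidate in $S$, or a fresh uniform element of $S$ if there is none.

For this process started at $(C,S)$, let $\rho(C,S)$ be the expected total size of the rejected cells. Let $P_\ell(C,S)$ be the expected number of pivots chosen at depth less than $h$ with at most $\ell$ rejections on the path from $C$ to their own cell, inclusive. We claim that
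$$G_\ell(C)\ge P_\ell(C,S)-\zeta\rho(C,S)-\varphi|Y|^2.$$

The claim is trivial if $C$ is empty, is abandoned, or has depth $h$. Otherwise use induction on $|Y|$. In the absence of a fault, the algorithm and the process make the same decision. On acceptance they split at the same pivot. On rejection with $\ell>0$, the maximum is at least the average for the reference pivot, whose sampling error costs at most $\zeta|Y|$. A discard, or a rejection with $\ell=0$, contributes nothing to $P_\ell$. Faults cost at most $\varphi|Y|$ in expectation. The children have total size at most $|Y|-1$, and $(|Y|-1)^2+|Y|\le|Y|^2$, so the claim follows.

At most $R/L$ taxa belong to more than $L$ rejected cells. By (2), the expected number of taxa reaching depth $h$ is at most $\mu$. Theorem 1 therefore gives
$$\mathbb E\hat d\le\mathbb ED+\mathbb ER/L+\mu+\zeta\,\mathbb ER+\varphi n^2\le(1+9\mu)d. \tag{6}$$

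*Underestimation.* We claim that $G_\ell(C)\le\operatorname{val}(C)+2\ell\zeta|Y|$ and that, conditioned on rejection, the returned value $v$ satisfies
$$\mathbb E\bigl(v-\operatorname{val}(C)/|Y|\bigr)_+\le2\ell\zeta. \tag{7}$$
Both follow by induction on $|Y|$. For $\ell>0$, Lemma 2(b) shows that every average in step 3 has expectation at most $\operatorname{val}(C)/|Y|+2(\ell-1)\zeta$. The largest deviation has expectation at most $\zeta+\varphi\le2\zeta$. This gives (7), which is trivial for $\ell=0$. Applying Lemma 2(b) to an accepted split then gives the bound on $G_\ell$.

Executions for different $z$ coincide as long as these taxa share a cell. Up to their first rejections, they therefore define a single system of splits, and all members of a rejected cell receive the same value $v$. By Lemma 2,
$$d-\hat d\le\sum_{\text{rejected }C}\bigl(|Y|v-\operatorname{val}(C)\bigr)_+.$$
By (7), the right side has expectation at most $2L\zeta\sum_z\pi_z$, where $\pi_z$ is the probability that the execution for $z$ reaches a rejection.

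Each $\pi_z$ is unchanged if different cells use independent orders, so we may couple the executions with the reference process. That process has at most $n$ nonempty cells. Barring a fault in one of them, a taxon that reaches a rejection belongs to a rejected or abandoned cell of the process. Hence
$$\sum_z\pi_z\le\mathbb ER+\mathbb ED+\varphi n^2\le2\Gamma d,$$
and $\mathbb E(d-\hat d)_+\le4\mu d$. Combine this with (6) and the identity $|\hat d-d|=(\hat d-d)+2(d-\hat d)_+$. □

## 4 From the Estimator to a Sketch

### 4.1 Views of a Tree

For a tree $T$, an order $\sigma$ and a taxon $z$, let $N_\sigma(z)$ be the set of taxa that come first in some piece containing $z$. This set includes $z$. It is analogous to the least-element lists of [Cohen (1997)], and we bound its size by backwards analysis [Seidel (1993)].

**Lemma 6.** *Let $\sigma$ be a uniformly random order.*

*(a) $\Pr[\,|N_\sigma(z)|>u\,]\le(n+1)^42^{-u}$.*

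*(b) For each $y$, we have $\sum_z\Pr[y\in N_\sigma(z)]\le4(1+\ln n)$.*

*(c) Deleting from $T$ a taxon outside $N_\sigma(z)$ leaves $N_\sigma(z)$ unchanged.*

*(d) All the sets $N_\sigma(z)$ can be computed in time proportional to their total size.*

*Proof.* (a) Reveal $\sigma$ from its last position to its first. By Lemma 1(a), the taxon in position $i$ belongs to $N_\sigma(z)$ with conditional probability at most $4/i$. Hence $\mathbb E\,2^{|N_\sigma(z)|}\le\prod_{i\le n}(1+4/i)\le(n+1)^4$, and Markov's inequality applies.

(b) Exchanging $y$ and $z$ in the order shows that $\Pr[y\in N_\sigma(z)]=\Pr[z\in N_\sigma(y)]$. The sum therefore equals $\mathbb E|N_\sigma(y)|\le\sum_{i\le n}4/i$.

(c) The pieces containing $z$ in the smaller tree are those of $T$ with the deleted taxon removed. None of them loses its first taxon.

(d) Let $F$ be the set of taxa preceding $y$, with $|F|\ge2$ and $z\notin F$. A piece containing $y$ and $z$ can avoid $F$ exactly when $y$ and $z$ attach to the same edge of $T|F$. So insert the taxa in order, maintaining the set of taxa attached to each edge. Inserting $y$ adds it to the list of every taxon in its set and splits that set in three. With constant-time lowest-common-ancestor queries, this costs constant time per list entry. □

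**Definition 2.** *Given $T$ and $z$, put $F_L=\{z\}$ and*
$$F_{\ell-1}=\bigcup_{y\in F_\ell}\ \bigcup_{t\le q}N_{\sigma_{\ell,t}}(y)\qquad(\ell=L,\dots,0).$$
*The view of $z$ in $T$ is the labeled tree $T|(F_{-1}\cup\{a,b\})$.*

A view depends on one tree only. Let $M$ be the set of taxa $z\in Y_0$ whose views in $T_1,\dots,T_k$ are not all equal, and put $B=(4q(1+\ln n))^{L+1}$.

**Lemma 7.** *(a) Given the orders, Credit$(C_0,z,L)$ can be computed from the set of distinct views of $z$, in time polynomial in $q$, $k$ and their sizes.*

*(b) $\mathbb E|M|\le kBd$.*

*(c) The sum $\tilde d=\sum_{z\in M}(1-\mathrm{Credit}(C_0,z,L))$ satisfies $\mathbb E|\tilde d-d|\le18\mu d$, also when $d=0$.*

*Proof.* (a) Inductively, the taxon followed by a call with budget $\ell$ lies in $F_\ell$ for every tree. Each $A_i$ is a piece containing this taxon, so the answer to a probe in $T_i$ lies in that tree's $F_{\ell-1}$. A hit therefore lies in $F_{\ell-1}$ for every tree. This applies to the witnesses, which continues the induction, and to all pivots and test taxa.

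Whether a taxon of a view belongs to $A_i$ is determined by its quartets with the anchors and earlier pivots, all of which the view displays. A probe is thus answered by the first taxon of the view that belongs to $A_i$. All other steps use restrictions to taxa present in every view. Finally, with the number of probes held fixed, permuting or repeating the trees does not affect the execution.

(b) By Lemma 6(c), deleting $x$ can change the view of $z$ only if $x\in F_{-1}$. This requires a chain of $L+1$ list memberships leading from $z$ to $x$, one for each budget. Different budgets use independent orders. By Lemma 6(b), the expected number of such $z$, including $x$ itself, is at most $B$.

Now delete the $d$ taxa outside an optimal anchored set, one at a time, from each of the $k$ trees. All trees end at the same tree, so every taxon of $M$ is affected by one of these $kd$ deletions.

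(c) If $d=0$, then $M$ is empty. Suppose $d\ge1$. By (a), a taxon outside $M$ receives the same credit as on the input $(T_1,\dots,T_1)$. On that input every probe hits, every test accepts, and nothing is lost. The credit is then 1 unless depth $h$ is reached. So (2) gives $\mathbb E|\hat d-\tilde d|\le\mu$, and Theorem 2 applies. □

### 4.2 Cancelling Common Views

It remains to sample from $M$, a set that no single tree determines. We use the following fact [Dodis et al. (2008)]: a set of at most $t$ nonzero elements of $GF(2^\beta)$ can be recovered from its power sums of degrees $1,3,\dots,2t-1$ in time polynomial in $t$ and $\beta$. In characteristic 2, adding the power sums of two sets gives those of their symmetric difference.

Like the random matrix of [Pattengale et al. (2007)], our random choices are made once and stored in a table that all computations can read.

**Theorem 3.** *For every $0<\varepsilon\le1/2$ there is a constant $c=\mathrm{poly}(1/\varepsilon)$ with the following property. Let $k\ge2$ and $0<\delta\le1/3$, and put $K=(k\log n)^c\log(1/\delta)$. Using shared randomness, each binary tree on $X$ can be mapped in time $O(nK)$ to a sketch of $O(K)$ bits. For any $k$ such trees chosen independently of the randomness, their sketches yield in time $O(K)$ an estimate within a factor $1\pm\varepsilon$ of $LR(T_1,\dots,T_k)$, with probability at least $1-\delta$. The same holds for rooted binary trees.*

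*Proof.* Put $\mu=\varepsilon/300$. We first estimate an anchored distance $d$. Let
$$J=\lceil\log_2n\rceil,\qquad\omega=200(J+1),\qquad u=\lceil2\omega(100kB/\mu)^2\rceil.$$
Draw shared sets $Y_0=X_0\supseteq X_1\supseteq\dots\supseteq X_J$, keeping each taxon independently with probability $1/2$ at each step.

*Sketching.* Compute all views. By Lemma 6(a), with probability at least $0.99$ every list in all $k$ trees has length $O(\log(nkqL))$. If a list exceeds this bound, output a dummy sketch. Otherwise encode each pair consisting of $z$ and its view canonically as a nonzero element of $GF(2^\beta)$. For each $j$, store the first $10u$ odd power sums of the records with $z\in X_j$.

The quantities $q$, $B$, $u$ and $\beta$ are all at most $(k\log n)^{\mathrm{poly}(1/\varepsilon)}$. This gives the size bound. Lemma 6(d) gives the time bound, since a restriction can be built in time near-linear in its size using lowest-common-ancestor queries.

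*Decoding.* For $j=J,J-1,\dots$, add the sums of $T_1$ to those of each other tree and recover the symmetric differences. If $|M\cap X_j|\le5u$, this lists $M\cap X_j$ together with all distinct views of its taxa. Stop as soon as $|M\cap X_j|\ge u$ or $j=0$, and use Lemma 7(a) to return
$$2^j\sum_{z\in M\cap X_j}\bigl(1-\mathrm{Credit}(C_0,z,L)\bigr).$$

*Accuracy.* Condition on the orders, and put $\nu_j=2^{-j}|M|$. Both $|M\cap X_j|$ and the sum above, without its factor $2^j$, have variance at most $\nu_j$. By Chebyshev's inequality, with probability at least $0.99$ both lie within $\sqrt{\omega\nu_j}$ of their means for every $j$. Assume this event.

If $|M\cap X_{j+1}|<u$, then $\nu_{j+1}<2u$, and so $|M\cap X_j|\le5u$. The last bound also holds at $j=J$, where $\nu_J\le1$. Thus every recovery succeeds. If we stop at $j=0$, we return $\tilde d$ exactly. If we stop earlier, then $\nu_j\ge u/2$, and the result differs from $\tilde d$ by at most $|M|\sqrt{2\omega/u}$.

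By Lemma 7 and Markov's inequality, $|M|\le100kBd$ with probability at least $0.99$, and $|\tilde d-d|\le100\mu d$ with probability at least $0.82$. So the total error is at most $101\mu d\le\varepsilon d/2$ with probability at least $3/4$. Taking the median of independent copies reduces the failure probability exponentially. This settles the anchored case, and with it the rooted case.

*Choosing anchors.* Draw $O(\varepsilon^{-2})$ shared random pairs $(a,b)$, with enough copies for each that all estimates are accurate with probability at least $0.9$. Return the smallest estimate.

Every $d_{ab}$ lies between $LR$ and $n$. If a maximum agreeing set has at least $\varepsilon n/4$ taxa, then with probability at least $0.9$ it contains one of the pairs, for which $d_{ab}=LR$. Otherwise $n\le LR/(1-\varepsilon/4)$, and any pair will do. In both cases the result is within $1\pm\varepsilon$ of $LR$ with probability at least $0.8$. The median of $O(\log(1/\delta))$ copies completes the proof. □

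### 4.3 Large Collections of Trees

Taking $k=2$ and $\delta=m^{-3}$, and enlarging $c$, gives the counterpart of the RF approximation scheme.

**Corollary 1.** *For $m\ge2$ binary trees on the same $n$ taxa, all pairwise leaf-removal distances can be estimated within $1\pm\varepsilon$, with probability at least $1-1/m$, in time $O((mn+m^2)(\log n)^c\log m)$, where $c$ depends only on $\varepsilon$.*

When the trees are available together, the dependence on their number is linear.

**Corollary 2.** *For any number $k$ of binary trees on the same $n$ taxa, $LR(T_1,\dots,T_k)$ can be estimated within $1\pm\varepsilon$, with probability at least $2/3$, in time $O(kn(\log n)^c)$, where $c$ depends only on $\varepsilon$.*

*Proof.* Test first whether all trees are equal. If they are not, compute $\hat d$ while storing the members of each cell explicitly. Samples are then drawn directly and no cell is discarded, which the proof of Theorem 2 allows.

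A split costs $O(k|Y|)$ time and a test costs $O(ks)$. Up to the first rejections, process each cell once for all its members. There are at most $h$ levels of such cells. The rejected cells are disjoint, and step 3 in each performs $(\log n)^{O_\varepsilon(1)}$ splits and tests on subsets of its members. Apply Markov's inequality and choose anchors as in Theorem 3. □

## 5 Trees of Unbounded Degree

The RF sketch works for unresolved trees as well. No such extension is possible here when agreement means equality of restrictions, as in Definition 1.

We use the Boolean hidden matching problem. Let $N$ be a multiple of 4. Alice holds $x\in\{0,1\}^N$. Bob holds a perfect matching on $\{1,\dots,N\}$ and a bit $w_{ij}$ for each matched pair. The value $x_i\oplus x_j\oplus w_{ij}$ is promised to be the same for all pairs. Even with shared randomness, Alice must send $\Omega(\sqrt N)$ bits in a one-way protocol for Bob to find this value with probability $2/3$ [Gavinsky et al. (2007), Verbin and Yu (2011)]. The graph below is the one used for matching size by [Esfandiari et al. (2015)].

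**Theorem 4.** *Let $\varepsilon<1/5$. On trees of unbounded degree, any sketch that estimates $LR(T_1,T_2)$ within $1\pm\varepsilon$ with probability $2/3$ needs $\Omega(\sqrt n)$ bits.*

*Proof.* Use the $n=3N$ taxa $u_i,v_{i,0},v_{i,1}$. Each tree has one central vertex, adjacent to certain cherries and to all remaining taxa. Alice's tree has the cherries $\{u_i,v_{i,x_i}\}$. Bob's tree has the cherries $\{v_{i,t},v_{j,t\oplus w_{ij}}\}$ for each matched pair and each $t\in\{0,1\}$.

The trees share no cherry. So a set of at least five taxa agrees exactly when it contains no cherry of either tree. Consequently, $LR$ is the size of a minimum vertex cover of the graph whose edges are the cherries.

If $x_i\oplus x_j=w_{ij}$, the pair $\{i,j\}$ contributes a path with three edges and an isolated edge, which need three covering vertices. Otherwise it contributes two paths with two edges each, which need two. Hence $LR$ is $3N/2$ or $N$, according to the promised value. An estimate within $1\pm\varepsilon$ distinguishes these cases, so Alice's sketch serves as her message. □

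## 6 Conclusion

For binary trees, the number of taxa outside a maximum agreement subtree can be estimated to any fixed relative accuracy from separately computed sketches. These sketches have polylogarithmic size for any fixed number of trees. Sublinear-time comparison is thus available for a distance that is insensitive to a few rogue taxa and has no constant-distortion squared-Euclidean embedding.

The result is asymptotic. The exponent produced by the proof is large, and we make no claim of practical speed. Reducing that exponent, and handling trees whose degree is bounded but greater than three, are the natural next steps.

## References

[Andoni et al. (2009)] Andoni, A., Indyk, P., Krauthgamer, R., 2009. Overcoming the $\ell_1$ non-embeddability barrier: Algorithms for product metrics. In: Proc. SODA'09.

[Andoni and Krauthgamer (2010)] Andoni, A., Krauthgamer, R., 2010. The computational hardness of estimating edit distance. SIAM J. Comput. 39, 2398–2429.

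[Berry et al. (2009)] Berry, V., Paul, C., Guillemot, S., Nicolas, F., 2009. Linear time 3-approximation for the MAST problem. ACM Trans. Algorithms 5 (2).

[Broder (1997)] Broder, A., 1997. On the resemblance and containment of documents. In: Proc. Compression and Complexity of Sequences, pp. 21–29.

[Charikar and Krauthgamer (2006)] Charikar, M., Krauthgamer, R., 2006. Embedding the Ulam metric into $\ell_1$. Theory of Computing 2, 207–224.

[Chauve et al. (2017)] Chauve, C., Jones, M., Lafond, M., Scornavacca, C., Weller, M., 2017. Constructing a consensus phylogeny from a leaf-removal distance. arXiv:1705.05295.

[Cohen (1997)] Cohen, E., 1997. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. 55, 441–453.

[Cole et al. (2000)] Cole, R., Farach-Colton, M., Hariharan, R., Przytycka, T., Thorup, M., 2000. An $O(n\log n)$ algorithm for the maximum agreement subtree problem for binary trees. SIAM J. Comput. 30, 1385–1404.

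[Dodis et al. (2008)] Dodis, Y., Ostrovsky, R., Reyzin, L., Smith, A., 2008. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. SIAM J. Comput. 38, 97–139.

[Esfandiari et al. (2015)] Esfandiari, H., Hajiaghayi, M., Liaghat, V., Monemizadeh, M., Onak, K., 2015. Streaming algorithms for estimating the matching size in planar graphs and beyond. In: Proc. SODA'15.

[Farach et al. (1995)] Farach, M., Przytycka, T., Thorup, M., 1995. On the agreement of many trees. Inf. Process. Lett. 55, 297–301.

[Finden and Gordon (1985)] Finden, C., Gordon, A., 1985. Obtaining common pruned trees. J. Classif. 2, 255–276.

[Gavinsky et al. (2007)] Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R., 2007. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In: Proc. STOC'07.

[Pattengale et al. (2007)] Pattengale, N., Gottlieb, E., Moret, B., 2007. Efficiently computing the Robinson-Foulds metric. J. Comput. Biol. 14, 724–735.

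[Saks and Seshadhri (2017)] Saks, M., Seshadhri, C., 2017. Estimating the longest increasing sequence in polylogarithmic time. SIAM J. Comput. 46, 774–823.

[Seidel (1993)] Seidel, R., 1993. Backwards analysis of randomized geometric algorithms. In: New Trends in Discrete and Computational Geometry. Springer-Verlag, pp. 37–67.

[Verbin and Yu (2011)] Verbin, E., Yu, W., 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. In: Proc. SODA'11.
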